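# A Square-Root Law for Competitive Closeness Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two length-$n$ sequences are reduced to an arbitrary $b$-bit summary. We seek one closeness test that has error probability at most $\delta\le1/3$ whenever some rule achieves this using the summary and knowledge of the two distributions. If all nonzero probabilities are at least $(\ln n)/n$, we show that $O\big(n+n\sqrt{b/\ln(1/\delta)}\big)$ samples suffice and that the square root cannot be improved. With no lower bound on the probabilities, the overhead can be exponential in $b$. The square-root law also holds for testing a Gaussian mean with identity covariance, in any dimension.

The method further shows that the second-moment lower bound gives the sample complexity of testing a known null against *any* set of alternatives, up to a constant factor. This holds for Gaussian means with identity covariance, and for finite alphabets with bounded likelihood ratios. We make no claim of computational efficiency.

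## 1. Introduction

Acharya, Das, Jafarpour, Orlitsky and Pan [2] proposed judging a closeness test against the best symmetric test designed for the two distributions at hand. Their analysis rests on a count. A symmetric test needs only the joint profile of the two sequences, and that profile can be written in $O(n^{2/3})$ bits.

This raises a question that has nothing to do with symmetry. If the benchmark uses only $b$ bits of the data, how many more samples does it take to match the benchmark without knowing the distributions? We show that, when no symbol is too rare, the worst-case overhead at constant error probability has order $\sqrt b$. The summary needs no structure. It can be a profile, a hash, a list of selected features, or a model fitted by any algorithm.

### 1.1. Problem definition

Let $p,q$ be distributions on a countable alphabet $\mathcal A$, each generating an independent i.i.d. sequence of length $n$. A *$b$-bit summary*, $b\ge1$, is a map $T$ from $\mathcal A^n\times\mathcal A^n$ to a set of at most $2^b$ values. Summaries and tests may be randomized. Throughout,
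$$0<\delta\le 1/3,\qquad L\stackrel{\rm def}{=}\ln(1/\delta),$$
and $c$, $C$ and all implicit constants are absolute.

The pair $(p,q)$ is *$(T,\delta)$-different* if some rule that sees only the value of $T$ outputs `diff` with probability at least $1-\delta$ under $(p,q)$, and with probability at most $\delta$ under every identical pair $(r,r)$. The rule may depend on $(p,q)$. When $T$ is the joint profile, this is the benchmark of [2].

For $k\ge2$, let $\mathcal D_k$ consist of the distributions whose nonzero probabilities are all at least $1/k$. A test is *competitive* if its error probability is at most $\delta$ on every identical pair, and on every $(T,\delta)$-different pair with $p,q\in\mathcal D_k$. It sees the sequences themselves and may depend on $T,\delta,k$, but not on $(p,q)$. Let $N(n,b,k,\delta)$ be the least sequence length at which every $b$-bit summary has a competitive test.

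### 1.2. Two direct approaches

One could evaluate $T$ on many batches and test its output distribution as a black box. For $2^b$ outcomes this can require $2^{\Omega(b)}$ batches [14]. One could also ignore $T$ and test $p=q$ directly, but the overhead then grows with the alphabet. The next example suggests a better target.

**Example 1** Let $T$ record, for each of $b$ symbols, which sequence contains it more often. A rule that knows where $p$ exceeds $q$ adds the $b$ signs with the correct weights. Without that knowledge, the natural test is a chi-squared statistic with $b$ degrees of freedom, whose null fluctuations have order $\sqrt b$. □

Here $T$ depends on $b$ fixed linear statistics. A general summary can depend nonlinearly on all the counts, so there is no evident subspace on which to run a chi-squared test.

### 1.3. Related work

The pattern maximum likelihood test of [2] has error at most $\sqrt\delta\exp(6n^{2/3})$, which leads to $O(n^3)$ samples for constant $\delta$. For the same symmetric benchmark, [3] gives an upper bound $\tilde O(n^{3/2})$ and a lower bound $\tilde\Omega(n^{7/6})$. Neither paper restricts the probabilities. Counting profiles also yields competitive estimators [4], and [7] obtains polylogarithmic overhead for uniformity testing. These guarantees concern label-invariant benchmarks.

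In testing and estimation under communication constraints [1, 6], the statistician receives only the summaries. Here only the benchmark is so restricted. The degree-one block of the matrix in Lemma 6 corresponds to the information matrices in those papers.

The second-moment method is the standard source of lower bounds in minimax testing [5, 9, 14]. Matching tests are usually built separately for each set of alternatives, and we know of no earlier general converse. The closest result we know is due to Shamov [15]. He shows that absolute continuity of a Gaussian location mixture implies polynomial moments for the inner product of two draws from an equivalent prior. Theorem 14 concerns an exponential moment.

We borrow several tools:

- Adding imaginary Gaussian noise to remove bias is due to Stefanski [16].
- The inequalities for polynomials are from Nazarov, Sodin and Volberg [12].
- Improving a test by reverse hypercontractivity follows Liu, van Handel and Verdú [10].
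- Lemma 4 uses the chi-squared form of the less-noisy order on channels [11], with moment expansions as in [17].

### 1.4. Closeness tests based on summary collisions

The first main result, Theorem 10, is
$$N(n,b,k,\delta)=O\Big(n+k\ln k+\sqrt{n(n+k\ln k)\,b/L}\Big).$$
Together with the lower bound in Theorem 12, it gives
$$N(n,b,k,\delta)=\Theta\big(n\sqrt{b/L}\big)\qquad\text{for } CL\le b\le k\le n/\ln n .$$
Theorem 12 also shows that a restriction on rare symbols is necessary for general summaries. Theorem 8 is the Gaussian counterpart and has no dependence on the dimension.

For example, the profile count of [2] alone now gives $O(n+n^{4/3}/\sqrt L)$ samples when $k\le n/\ln n$. Because of this restriction on $k$, our theorem does not contain the support-free guarantees of [2, 3].

To describe the test, let $P_\theta$ be the law of the summary, where $\theta=0$ represents the null. Consider the *collision function*
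$$G(z,z')\stackrel{\rm def}{=}\sum_t\frac{P_z(t)P_{z'}(t)}{P_0(t)}-1. \tag{1}$$
In all such sums, values with zero denominator are omitted. The value $G(\theta,\theta)=\chi^2(P_\theta\|P_0)$ is large whenever the benchmark succeeds. We extend $G$ to complex arguments and show that it is small on complex Gaussian noise of variance about $1/\sqrt b$. We then prove that any analytic function with these two properties yields a test. No variance bound under the alternative is needed.

That last step applies to every set of alternatives and gives the second main result, Theorem 14. For a known null, in the Gaussian model or with bounded likelihood ratios, the second-moment lower bound is tight up to a constant factor. In those settings it determines the cost of competing with each individual benchmark.

## 2. Error analysis of tests built from analytic functions

A test *has error $\delta$* if both of its worst-case error probabilities are at most $\delta$.

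**Observation 1** *If $P_0$ can be tested against $P$ with error $\delta$, then $\chi^2(P\|P_0)\ge1/(6\delta)$. Moreover, $1+1/(6\delta)\ge e^{L/3}$.*

**Proof** Cauchy–Schwarz gives $(1-2\delta)^2\le\delta(1-\delta)\chi^2(P\|P_0)$, and $(1-2\delta)^2/(1-\delta)\ge1/6$. The second claim is the inequality $1+x/6\ge x^{1/3}$ for $x\ge3$. □

For positive $v=(v_1,\dots,v_m)$, write $Z\sim\mathcal{CN}(v)$ if the real and imaginary parts of the $Z_i$ are independent, with laws $\mathcal N(0,v_i/2)$. A scalar $v$ denotes equal variances. For an entire function $F(z)=\sum_\alpha c_\alpha z^\alpha$, put
$$\|F\|_v^2\stackrel{\rm def}{=}\mathbb E|F(Z)|^2=\sum_\alpha|c_\alpha|^2\,\alpha!\,v^\alpha .$$
In particular,
$$\|F\|_{v/a}^2\le\|F\|_v^2/a\qquad\text{if }F(0)=0\text{ and }a\ge1. \tag{2}$$

**Lemma 2** *Let $F$ be a complex polynomial of degree at most $d$, where $d\ge1$, and let $Z\sim\mathcal{CN}(v)$. For every $\theta$,*
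$$\Pr\big(|F(\theta+Z)|\ge48^{-d}|F(\theta)|\big)\ge1/2 .$$

**Proof** We use the distribution inequalities of [12, §2], which hold for log-concave measures by [12, §1]. Let $Q$ be a nonconstant real polynomial of degree at most $D$ in Gaussian variables. Put $Y=|Q|^{1/D}$, and define $y_0$ by $\Pr(Y\ge y_0)=1/e$. Then for $\lambda\ge1$,
$$\Pr(Y>4\lambda y_0)\le e^{-\lambda},\qquad \Pr\big(Y<y_0/(4\lambda)\big)\le1/\lambda .$$
The first inequality gives $\mathbb EY\le6y_0$. The second then gives $\Pr(Y\ge\mathbb EY/48)\ge1/2$.

The lemma is trivial for constant $F$. Otherwise take $Q=|F(\theta+Z)|^2$ and $D=2d$. For fixed $Z$, the function $\zeta\mapsto|F(\theta+\zeta Z)|^{1/d}$ is subharmonic, so its average on the unit circle is at least $|F(\theta)|^{1/d}$. Since $\zeta Z$ has the law of $Z$ when $|\zeta|=1$, we get $\mathbb EY\ge|F(\theta)|^{1/d}$. □

**Lemma 3** *There is an absolute constant $\kappa_0$ with the following property. Let $F$ be entire, with $F(0)=0$ and $\|F\|_v^2\le\delta$. From independent observations $X_i\sim\mathcal N(\theta_i,v_i/\kappa_0)$, one can test $\theta=0$ against $\{\theta\in\mathbb R^m:|F(\theta)|\ge1\}$ with error $\delta$.*

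**Proof** Let $a=8\cdot96^2$ and $\kappa_0=16a$. Write $F=\sum_{d\ge1}F_d$ with $F_d$ homogeneous of degree $d$.

Suppose first that $\theta$ is observed with variances $v/(2a)$. Adding independent imaginary noise with the same variances produces $\theta+Z$, where $Z\sim\mathcal{CN}(v/a)$. Raise an alarm if
$$|F_d(\theta+Z)|\ge96^{-d}\quad\text{for some }d\ge1 .$$
If $\theta=0$, the alarm probability is at most
$$\sum_d96^{2d}a^{-d}\|F_d\|_v^2\le\delta/8.$$
If $|F(\theta)|\ge1$, then $|F_d(\theta)|\ge2^{-d}$ for some $d$. By Lemma 2 the alarm probability is then at least $1/2$.

Run this twice independently and require two alarms. By sufficiency of the mean, we obtain a function $\phi(Y)\in[0,1]$ of one observation $Y$ with variances $v/(4a)$ such that
$$\mathbb E_0\phi\le\delta^2/64,\qquad \mathbb E_\theta\phi\ge1/4\quad\text{if }|F(\theta)|\ge1.$$

The actual observation $X$ has variances $v/(16a)$. Generate $Y$ by adding independent noise to $X$, so that their coordinates have correlation $1/2$. Reject if
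$$\psi(X)\stackrel{\rm def}{=}\mathbb E[\phi(Y)\mid X]\ge\delta/16.$$
By Markov's inequality, the null error is at most $\delta/4$.

For Gaussian vectors with correlation $1/2$, Borell's reverse hypercontractive inequality [8] states that
$$\mathbb E f(X)g(Y)\ge\big(\mathbb E\sqrt{f(X)}\big)^2\big(\mathbb E\sqrt{g(Y)}\big)^2\qquad(f,g\ge0).$$
Under an alternative, take $g=\phi$ and let $f$ be the indicator of $\{\psi<\delta/16\}$. If this event has probability $\beta$, then $\beta\delta/16\ge\beta^2/16$. Hence $\beta\le\delta$. □

The next lemma transfers Gaussian tests to counts, however small their means.

**Lemma 4** *Let $U\subseteq[-1,1]^m$ and $\lambda_1,\dots,\lambda_m>0$. Suppose that $u=0$ can be tested against $U$ with error $\delta$ from independent $\mathcal N(u_i,100/\lambda_i)$ observations. Then it can be tested with error $4\delta$ from independent $\mathrm{Poi}(\lambda_i(1+u_i))$ observations.*

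**Proof** See Appendix A. □

Lemmas 3 and 4 and inequality (2) give the following, with $\kappa\stackrel{\rm def}{=}400\kappa_0$.

**Corollary 5** *Let $F$ be entire, with $F(0)=0$ and $\|F\|_v^2\le\delta$, where $v_i=\kappa/\lambda_i$. From independent $\mathrm{Poi}(\lambda_i(1+u_i))$ observations, one can test $u=0$ against $\{u\in[-1,1]^m:|F(u)|\ge1\}$ with error $\delta$.* □

## 3. Error analysis of the collision test

Describe a summary on a probability space by the functions $f_t=\Pr(T=t\mid\text{input})$. They are nonnegative and sum to one. The squared weights in the next lemma are the source of the square root.

**Lemma 6** *Let $(e_\alpha)$ be real orthonormal functions with $e_0=1$, and let*
$$A_{\alpha\beta}=\sum_t\frac{\mathbb E[f_te_\alpha]\,\mathbb E[f_te_\beta]}{\mathbb Ef_t}.$$
*Then $A_{00}=1$ and $A_{0\beta}=0$ for $\beta\ne0$. For all weights $w_\alpha\ge0$,*
$$\sum_{\alpha,\beta\ne0}w_\alpha w_\beta A_{\alpha\beta}^2\le\sum_{\alpha\ne0}w_\alpha^2A_{\alpha\alpha}.$$

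**Proof** The first claims follow from $\sum_tf_t=1$. The matrix $A$ is the Gram matrix of the variables $\mathbb E[e_\alpha\mid T]$. Conditional expectation is a contraction, so $0\preceq A\preceq I$. Therefore $\sum_\beta A_{\alpha\beta}^2\le A_{\alpha\alpha}$. Now use $w_\alpha w_\beta\le(w_\alpha^2+w_\beta^2)/2$. □

**Observation 7** *Consider a summary with at most $M$ values on the uniform cube or on standard Gaussian space. Let $\hat f_t(\alpha)$ denote the Fourier or normalized Hermite coefficients. For $0\le s\le1$,*
$$\sum_t\frac1{\mathbb Ef_t}\sum_\alpha s^{|\alpha|}\hat f_t(\alpha)^2\le M^{2s}.$$

**Proof** In both spaces, hypercontractivity [13, Chapters 9–11] gives $\sum_\alpha s^{|\alpha|}\hat f(\alpha)^2\le(\mathbb E|f|^{1+s})^{2/(1+s)}$. Since $0\le f_t\le1$, the left side is at most $\sum_t(\mathbb Ef_t)^{(1-s)/(1+s)}$. By concavity this is at most $M^{2s/(1+s)}$. □

We treat the Gaussian model first.

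**Theorem 8** *Let $T$ be a randomized map from $\mathbb R^m$ to at most $2^b$ values, and let $P_\theta$ be the law of $T(X)$ for $X\sim\mathcal N(\theta,I)$. For every $\Delta>0$, one can test $\theta=0$ against $\{\theta:\chi^2(P_\theta\|P_0)\ge\Delta\}$ with error $\delta$ using*
$$O\Big(1+\sqrt{b/\ln(1+\delta\Delta^2)}\Big)$$
*independent copies of $X$. In particular, $O(1+\sqrt{b/L})$ copies suffice against all $\theta$ that some rule based on $T(X)$ distinguishes from $0$ with error $\delta$. For $b\ge CL$, some $T$ on $\mathbb R^b$ requires this order.*

**Proof** The Hermite expansion $P_z(t)=\sum_\alpha\hat f_t(\alpha)z^\alpha/\sqrt{\alpha!}$ is entire in $z$. Hence so is the function $G$ in (1), and $G(0,0)=0$. For $0<\rho\le1$, Lemma 6 and Observation 7 give
$$\|G\|_\rho^2=\sum_{\alpha,\beta\ne0}\rho^{|\alpha|+|\beta|}A_{\alpha\beta}^2\le\sum_{\alpha\ne0}\rho^{2|\alpha|}A_{\alpha\alpha}\le2^{2b\rho^2}-1 .$$
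Choose $\rho^2=\min\{1,\ln(1+\delta\Delta^2)/(2b)\}$, so that $\|G/\Delta\|_\rho^2\le\delta$. Apply Lemma 3 to $G/\Delta$ and the mean vector $(\theta,\theta)$. This takes $2\lceil\kappa_0/\rho\rceil$ copies of $X$. The second claim follows from Observation 1 with $\Delta=1/(6\delta)$.

For the last claim, let $T$ be the vector of signs and let $\theta\in\{\pm a\}^b$, with $a=C'\sqrt{L/b}\le1$. Each product $\operatorname{sign}(\theta_i)\operatorname{sign}(X_i)$ has mean at least $a/2$. For large $C'$, Hoeffding's inequality gives a rule with error $\delta$. With $r$ copies of $X$, the uniform mixture over these $\theta$ has
$$1+\chi^2=\cosh(ra^2)^b\le e^{r^2a^4b/2}.$$
Observation 1 forces $r=\Omega(\sqrt{b/L})$. □

We return to discrete distributions. A *labelled point* is drawn by choosing a uniform sign, and then a symbol from $p$ if the sign is $+$ and from $q$ otherwise. The symbol has law $h=(p+q)/2$. Given the symbol $x$, the sign has mean
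$$\theta_x=\frac{p_x-q_x}{p_x+q_x}.$$
Two sequences of length $N$ provide $N$ independent labelled points.

We may assume that some pair is $(T,\delta)$-different, since otherwise the test can always output `same`. Every event is at least $4^{-n}$ times as likely under $(h,h)$ as under $(p,q)$. Thus $\delta\ge\frac23 4^{-n}$, and so $L\le2n$.

**Amplifying the summary.** Put $\eta=\delta^{10}$. Define a summary $T_0$ of an unordered sample of $\mathrm{Poi}(n_0)$ labelled points as follows. Order the points at random, form $R$ disjoint pairs of length-$n$ sequences from the positive and negative points, and apply $T$ to each pair. Report failure if there are too few points.

A majority vote over the $R$ values has error at most $(4\delta(1-\delta))^{R/2}\le\delta^{R/20}$. If $n_0\ge4Rn$, failure has probability at most $2e^{-n_0/16}$. We can therefore take $R=O(1)$ and $n_0=O(n)$ so that every $(T,\delta)$-different pair is distinguished from $(h,h)$ by some rule based on $T_0$, with error $\eta^4$. The number $M$ of values of $T_0$ satisfies $\ln M=O(b)$.

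**The pool.** Set
$$K=2k,\qquad v=2\kappa,\qquad H=28n_0+4K\ln K,$$
$$N_0=H+v^2n_0+v\sqrt{2n_0H(\ln M)/L},$$
$$\rho=n_0/N_0,\qquad\tau=H/N_0,\qquad s=v^2\rho\tau .$$
Then $\rho\le1/2$, $v^2\rho\le1$, $\tau\le1$ and $M^{2s}\le1/\delta$.

Draw a *pool* $V=(x_1,\dots,x_m)$ of $m\sim\mathrm{Poi}(N_0)$ symbols from $h$, and let $m_x$ be the multiplicity of $x$. For $u\in[-1,1]^m$, perform the following experiment. Retain each index independently with probability $\rho$, give each retained index $i$ an independent sign with mean $u_i$, and apply $T_0$ to the resulting labelled points.

Let $P_u^V$ be the law of the output. It is a known multilinear polynomial in $u$. Let $G_V$ be its collision function (1).

**Lemma 9** *If $h\in\mathcal D_K$, then $\mathbb E_V\|G_V\|_v^2\le e/\delta$.*

**Proof** Fix $V$ and run the experiment with $u=0$. Let $\xi_i$ be the sign of index $i$ if it is retained, and $0$ otherwise. Put $\xi_S=\prod_{i\in S}\xi_i$. The functions $e_S=\rho^{-|S|/2}\xi_S$ are orthonormal, and
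$$P_z^V(t)=\mathbb E\Big[f_t\prod_i(1+z_i\xi_i)\Big]=\sum_Sz^S\rho^{|S|/2}\,\mathbb E[f_te_S].$$
Lemma 6 with $w_S=(v\rho)^{|S|}$ gives
$$\|G_V\|_v^2\le\sum_t\sum_S(v^2\rho)^{|S|}\frac{(\mathbb E f_t\xi_S)^2}{\mathbb Ef_t}. \tag{3}$$

Let $c_x$ be the number of retained copies of $x$, and let $\mathbf c=(c_x)$. The function $(y,y')\mapsto y^2/y'$ is jointly convex. We may therefore condition both expectations in (3) on $\mathbf c$ and average afterwards.

Given $\mathbf c$, the summary is described by functions $g_t$ on the cube of $\sum_xc_x$ signs. They are symmetric in the signs attached to any one symbol. A Fourier coefficient of $g_t$ thus depends only on the numbers $j=(j_x)$ of coordinates chosen for each symbol, and we write it as $\hat g_t(j)$. If $S$ contains $j_x\le c_x$ copies of each $x$, then
$$\mathbb E[f_t\xi_S\mid\mathbf c]=\hat g_t(j)\prod_x\binom{c_x}{j_x}\Big/\binom{m_x}{j_x}.$$
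If some $j_x>c_x$, this expectation is zero. There are $\prod_x\binom{m_x}{j_x}$ sets $S$ for each $j$, and $\binom{c_x}{j_x}/\binom{m_x}{j_x}\le(c_x/m_x)^{j_x}$. The conditioned version of (3) is therefore at most
$$\sum_t\frac1{\mathbb Eg_t}\sum_J\hat g_t(J)^2\prod_{i\in J}s_i. \tag{4}$$
Here $J$ ranges over sets of cube coordinates, and $s_i=v^2\rho\,c_x/m_x\le1$ for a coordinate attached to $x$.

Call $x$ *crowded* if $c_x>\tau m_x$. Let $B$ be the number of coordinates attached to crowded symbols. All other coordinates have $s_i\le s$. For independent uniform sign vectors $\sigma,\sigma'$, the inner sum in (4) equals
$$\mathbb E\Big[g_t(\sigma)g_t(\sigma')\prod_i(1+s_i\sigma_i\sigma_i')\Big].$$
Every factor is nonnegative, so we may replace each of the $B$ crowded factors by $2$. What remains is at most $2^B\sum_Js^{|J|}\hat g_t(J)^2$. By Observation 7, (4) is at most $2^BM^{2s}\le2^B/\delta$.

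Finally, average over both $V$ and $\mathbf c$. The variables $c_x$ and $c_x'=m_x-c_x$ are all independent and Poisson, with means $n_0h_x$ and $(N_0-n_0)h_x$. For $h_x>0$,
$$\mathbb E\big[2^{c_x}\mathbf 1\{x\text{ crowded}\}\big]\le\mathbb E e^{2c_x-\tau c_x'}\le e^{h_x(7n_0-\tau N_0/4)}=e^{-h_xK\ln K}\le1/K .$$
At most $K$ symbols have $h_x>0$. Hence $\mathbb E2^B\le(1+1/K)^K\le e$. □

**Theorem 10** *For all $n,b\ge1$, $k\ge2$ and $0<\delta\le1/3$,*
$$N(n,b,k,\delta)=O\Big(n+k\ln k+\sqrt{n(n+k\ln k)\,b/L}\Big).$$

**Proof** It suffices to use $O(N_0)$ labelled points. Fix a $(T,\delta)$-different pair with $p,q\in\mathcal D_k$, so that $h\in\mathcal D_K$. The test below does not depend on this pair.

*An ideal test.* Put $u_i=\theta_{x_i}$. Suppose that for each pool index $i$ we had two independent counts $Y_i,Y_i'\sim\mathrm{Poi}((1+u_i)/2)$. If $\|G_V\|_v^2>\eta^{-2}$, output `same`. Otherwise $F=6\eta^2G_V$ satisfies $\|F\|_v^2\le36\eta^2\le\eta$. Apply the test of Corollary 5 to $F$ and the $2m$ counts, with error $\eta$.

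Under $(h,h)$ we have $u=0$, so the error is at most $\eta$.

Averaged over $V$, the laws $P_u^V$ and $P_0^V$ are those of $T_0$ under $(p,q)$ and $(h,h)$. By Markov's inequality, the amplified rule separates $P_u^V$ from $P_0^V$ with error $\eta^2$, except on a set of pools of probability at most $2\eta^2$. Outside that set, Observation 1 gives $F(u,u)\ge1$. By Lemma 9, $\Pr(\|G_V\|_v^2>\eta^{-2})\le\eta$. The ideal test thus has error at most $2\eta+2\eta^2\le3\eta$ under $(p,q)$.

*Producing the counts.* Draw a further $\mathrm{Poi}(N_1)$ labelled points, where $N_1=2(e^8+1)N_0$. Let $S_x$ be the number with symbol $x$. Each count attached to index $i$ requests an independent $\mathrm{Poi}(1)$ number of unused signs of the symbol $x_i$, and records how many are positive. The total demand for $x$ is $D_x\sim\mathrm{Poi}(2m_x)$. If $D_x>S_x$, set all counts attached to $x$ to zero.

With an unlimited supply, this procedure would produce the ideal law. Given $V$, different symbols are independent, and the shortage probability satisfies
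$$\omega_x\stackrel{\rm def}{=}\Pr(D_x>S_x\mid V)\le\mathbb E[e^{D_x-S_x}\mid V]\le e^{4m_x-N_1h_x/2}.$$
A shortage only moves probability to the all-zero vector, whose ideal probability is at least $e^{-2m_x}$. So, given $V$, the actual law of the counts is at most $\Lambda$ times the ideal law, where
$$\Lambda=\prod_x(1+\omega_xe^{2m_x}).$$
The $m_x$ are independent $\mathrm{Poi}(N_0h_x)$ variables and $\omega_x\le1$. Taking products over the support of $h$,
$$\mathbb E\Lambda^2\le\prod_x\big(1+3\,\mathbb Ee^{8m_x-N_1h_x/2}\big)\le\prod_x\big(1+3e^{-N_0h_x}\big)\le(1+3/K)^K\le e^3.$$
By Cauchy–Schwarz over $V$, the actual error under both $(p,q)$ and $(h,h)$ is at most $\sqrt{3e^3\eta}\le8\delta^5$.

*Validity under every null.* Given all the sampled symbols, let $\alpha$ be the probability that the test outputs `diff` when the signs are replaced by independent uniform signs. If $\alpha>\delta$, output `same` instead. Under any identical pair the signs are uniform and independent of the symbols, so the error is now at most $\delta$.

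The symbols have the same law under $(p,q)$ as under $(h,h)$. Hence $\mathbb E\alpha\le8\delta^5$, and this override has probability at most $8\delta^4$. The error under $(p,q)$ is at most $8\delta^5+8\delta^4<\delta/2$.

Finally, output `same` if more than $C(N_0+N_1)$ labelled points are required. Since $L\le2n$, this has probability at most $\delta/2$ for large $C$. □

As an application, one can detect a change in the output law of an arbitrary algorithm.

**Corollary 11** *Let an algorithm map $n\ge2$ i.i.d. samples to $b$ bits. There is a test using $O(n\sqrt b)$ samples from each of $p$ and $q$ that has error $1/3$ in the following two cases:*

- *$p=q$;*
- *$p,q\in\mathcal D_{n/\ln n}$, and the algorithm's output laws under $p$ and $q$ have total variation distance at least $1/2$.*

**Proof** Let $T$ list the outputs of a large constant number of runs on each source. In the second case, some set of outputs has probabilities differing by at least $1/2$. Comparing its two empirical frequencies shows that the pair is $(T,1/3)$-different. Apply Theorem 10. □

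## 4. Sample complexity of competitive testing

We first bound the worst case over summaries from below, using Paninski's paired perturbations [14].

**Theorem 12** *Let $n,k,\ell$ be integers with $CL\le\ell\le c\min\{n,k\}$. There is a summary of $O(\ell\ln(2+k/n))$ bits for which every competitive test needs sequences of length*
$$\Omega\Big(\sqrt{n(n+k)\,\ell/L}\Big).$$

**Proof** Put
$$j=\lceil n/(2k)\rceil,\qquad K=2\lceil4\ell(1+k/n)\rceil,\qquad a=C'\sqrt{L/(\ell j)},$$
where $C'$ is a large constant. Choose $c$ and $C$ so that $K\le k/4$ and $a\sqrt j\le1/2$.

For $\varepsilon\in\{\pm1\}^K$ with $\varepsilon_{2i}=-\varepsilon_{2i-1}$, define
$$p_x=\tfrac2k(1+a\varepsilon_x),\qquad q_x=\tfrac2k(1-a\varepsilon_x)\qquad(1\le x\le K).$$
Place the remaining mass on one further symbol. Both distributions lie in $\mathcal D_k$, and their average $h$ does not depend on $\varepsilon$.

The summary draws $\mathrm{Poi}(n/2)$ labelled points. It lists the $\ell$ smallest symbols in $\{1,\dots,K\}$ that occur at least $j$ times. For each listed $x$ it also gives the majority $y_x$ of the first $j$ signs of $x$, breaking ties at random. It reports failure if it needs more than $n$ points or finds fewer than $\ell$ such symbols. It has at most $1+(2eK/\ell)^\ell$ values, which gives the stated number of bits.

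The rule for $\varepsilon$ outputs `diff` if there is no failure and $\sum_{x\text{ listed}}\varepsilon_xy_x>\sqrt{2\ell L}$. Under any identical pair, the $y_x$ are conditionally independent uniform signs. Hoeffding's inequality bounds the error by $\delta$.

Under $(p,q)$, the $K$ multiplicities are independent $\mathrm{Poi}(n/k)$ variables. By the Paley–Zygmund inequality, each is at least $j$ with probability at least $1/(4(1+k/n))$. The expected number of such symbols is thus at least $2\ell$, and failure has probability at most $e^{-n/6}+e^{-\ell/4}\le\delta/2$.

The majority of $j$ independent signs with mean $a\le1/(2\sqrt j)$ has mean $\Omega(a\sqrt j)$. For large $C'$, the rule's sum therefore has conditional mean at least $4\sqrt{\ell L}$. By Hoeffding's inequality it misses the threshold with probability at most $\delta/2$. So all these pairs are $(T,\delta)$-different.

Now choose $\varepsilon$ uniformly and compare the resulting mixture, at sequence length $N$, with $(h,h)$. For an independent copy $\varepsilon'$,
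$$1+\chi^2=\mathbb E\Big(1+\frac{2a^2}k\sum_{x\le K}\varepsilon_x\varepsilon'_x\Big)^{2N}\le\exp\big(16N^2a^4K/k^2\big).$$
Observation 1 gives $N=\Omega(kj\ell/\sqrt{LK})$. The theorem follows because $kj\ge(n+k)/3$ and $K\le10\ell(n+k)/n$. □

**Corollary 13**

1. *If $CL\le b\le k\le n/\ln n$, then $N(n,b,k,\delta)=\Theta(n\sqrt{b/L})$.*
2. *If $CL\ln k\le b\le\min\{n,k\}$ and $k\ln k\le nb/L$, then $N(n,b,k,\delta)$ is within a factor $O(\sqrt{\ln k})$ of $\sqrt{n(n+k)b/L}$.*
3. *For $n,b\ge C$, $\ \sup_kN(n,b,k,1/3)\ge n\,2^{\Omega(b)}$.*

**Proof** The upper bounds follow from Theorem 10. For the lower bounds, apply Theorem 12 with $\ell=\Theta(b)$ in the first part and $\ell=\Theta(b/\ln k)$ in the second. In the third, take $\ell$ constant and $k=\lceil n2^{cb}\rceil$. □

We next consider individual benchmarks when the null is known. Competing with a benchmark means testing against the set of alternatives that it detects, so we allow an arbitrary nonempty set $\Theta$. There are two models.

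- **Gaussian.** The samples are $\mathcal N(\theta,I)$, the null is $\theta=0$, and $\Theta\subseteq\mathbb R^m$. The inner product is Euclidean. Put $R=1$.
- **Discrete.** The null is a known distribution $q$ with full support on a finite alphabet. The alternatives are distributions $p\le Rq$, for some $R\ge1$. Identify $p$ with $\theta=p/q-1$, and put $\langle\theta,\theta'\rangle=\sum_iq_i\theta_i\theta_i'$.

Let $n^*$ be the least positive number of samples that allows a test with error $\delta$. Let $n_2$ be the least positive integer $n$ for which
$$\inf_\pi\ \mathbb E_{\theta,\theta'\sim\pi}\,e^{n\langle\theta,\theta'\rangle}\ \ge\ 1+\frac1{6\delta}. \tag{5}$$
Here $\pi$ ranges over finitely supported priors on $\Theta$, and $\theta,\theta'$ are independent. Either number may be infinite.

**Theorem 14** *In both models, for every $\Theta$ and every $0<\delta\le1/3$,*
$$n_2\le n^*\le CR\,n_2 .$$

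**Proof** For $n$ samples, the mixture under $\pi$ has $1+\chi^2=\mathbb Ee^{n\langle\theta,\theta'\rangle}$ in the Gaussian model. In the discrete model it has $1+\chi^2=\mathbb E(1+\langle\theta,\theta'\rangle)^n$, which is no larger. Observation 1 gives $n_2\le n^*$.

For the upper bound, let $n=n_2<\infty$ and $u=\theta/R$. Put $v_i=1/n$ in the Gaussian model and $v_i=1/(nR^2q_i)$ in the discrete model. Consider the real Hilbert space of entire functions with real coefficients, value zero at the origin, and finite norm $\|\cdot\|_v$. The functions
$$g_u(z)=\exp\Big(\sum_iz_iu_i/v_i\Big)-1$$
satisfy
$$\langle F,g_u\rangle_v=F(u),\qquad\langle g_u,g_{u'}\rangle_v=e^{n\langle\theta,\theta'\rangle}-1.$$
Let $g$ be the element of least norm in the closed convex hull of $\{g_u:\theta\in\Theta\}$. By (5), $\|g\|_v^2\ge1/(6\delta)$. By minimality, $\langle g,g_u\rangle_v\ge\|g\|_v^2$ for every alternative. Hence $F=g/\|g\|_v^2$ satisfies $F(u)\ge1$ for every alternative, and $\|F\|_v^2\le6\delta$. By (2), $\|F\|_{v/12}^2\le\delta/2$.

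In the Gaussian model, Lemma 3 now gives a test with $12\kappa_0n$ samples.

In the discrete model, $u\in[-1,1]^m$. Corollary 5 gives a test with error $\delta/2$ from Poisson counts with means $12\kappa nR^2q_i(1+u_i)$. These are the counts of a Poisson sample from $(1-1/R)q+p/R$. Since $q$ is known, generating them takes only $\mathrm{Poi}(12\kappa nR)$ samples from $p$.

Finally, $\langle\theta,\theta\rangle\le R$, so (5) applied to a point mass gives $L\le3Rn$. Truncating the Poisson sample at $CRn$ therefore adds at most $\delta/2$ to the error. □

## 5. Related and open problems

The collision function is a sum over all values of the summary, and Lemma 4 uses the minimax theorem. It remains to identify summaries for which the square-root overhead can be achieved in polynomial time.

When $k\ln k$ is much larger than $nb/L$, the term $k\ln k$ dominates Theorem 10, and our bounds need not match. We do not know the correct order in that range.

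Theorem 14 requires a known null and, for discrete distributions, bounded likelihood ratios. A comparable formula for closeness testing without either condition would determine the cost of competing with every benchmark on every alphabet.

## Appendix A. From Gaussian observations to counts

**Proof of Lemma 4** Split each $\lambda_i$ into $\lceil\lambda_i\rceil$ equal parts, all with input $u_i$. The sum of the Poisson counts and the average of the Gaussian observations are sufficient statistics. We may therefore assume that every $\lambda_i\le1$.

For a channel $W$ and finitely supported measures $\nu,\pi$ with $\pi\ge0$ and $\nu\ll\pi$, define
$$Q_W(\nu,\pi)=\int\frac{(W\nu)^2}{W\pi},$$
with $0/0=0$. Let $\mathsf G$ and $\mathsf P$ denote the Gaussian and Poisson channels. We claim that
$$Q_{\mathsf G}(\nu,\pi)\le Q_{\mathsf P}(\nu,\pi). \tag{6}$$

*One coordinate.* By homogeneity, take $\pi$ to be a probability measure. If $\nu$ has total mass $a$, then $Q_W(\nu,\pi)=a^2+Q_W(\nu-a\pi,\pi)$ for both channels. So assume that $\nu$ has mass zero, and put $\mu_j=\int(u-1)^j\,d\nu(u)$.

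For $u\in[-1,1]$, the mass function of $\mathrm{Poi}(\lambda(1+u))$ is at most $e^{2\lambda}\le e^2$ times that of $\mathrm{Poi}(2\lambda)$. Using this bound in the denominator gives
$$Q_{\mathsf P}(\nu,\pi)\ge e^{-2}\iint e^{\lambda(u-1)(u'-1)/2}\,d\nu(u)\,d\nu(u')=e^{-2}\sum_{j\ge1}\frac{(\lambda/2)^j\mu_j^2}{j!}.$$

The Gaussian observation is equivalent to $\mathcal N(\sigma(u-1),1)$ with $\sigma^2=\lambda/100$. Relative to the standard normal law, $\mathsf G\pi$ has density at least $e^{-2\sigma|y|-2\sigma^2}$, and $\mathsf G\nu$ has density
$$D(y)=\sum_{j\ge1}\sigma^j\mu_j\,\mathrm{He}_j(y)/j!.$$
Let $Y$ be standard normal. Gaussian hypercontractivity [13] gives $\|D\|_4^2\le\sum_j(3\sigma^2)^j\mu_j^2/j!$. By Cauchy–Schwarz and $\mathbb Ee^{4\sigma|Y|}\le2e^{8\sigma^2}$,
$$Q_{\mathsf G}(\nu,\pi)\le e^{2\sigma^2}\,\mathbb E\big[e^{2\sigma|Y|}D(Y)^2\big]\le\sqrt2\,e^{6\sigma^2}\|D\|_4^2\le2\sum_{j\ge1}\frac{(0.03\lambda)^j\mu_j^2}{j!}.$$
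Since $2e^2(0.06)^j<1$ for all $j\ge1$, this proves (6) for one coordinate.

*Several coordinates.* Replace Gaussian channels by Poisson channels one at a time. To replace coordinate $i$, fix all other outputs, multiply $\nu$ and $\pi$ by the likelihood of those outputs, and take their marginals on $u_i$. Apply the one-coordinate inequality to these two measures, and integrate over the fixed outputs. This proves (6) in general.

*From (6) to a test.* Fix a finitely supported prior $\pi_1$ on $U$, and let $\pi_0$ be the point mass at $0$. For either channel, let $P_1,P_0$ be the corresponding output densities. Then
$$Q_W(\pi_1-\pi_0,\ \pi_1+\pi_0)=2-4\int\frac{P_1P_0}{P_1+P_0},$$
and
$$\tfrac12\min(P_1,P_0)\le\frac{P_1P_0}{P_1+P_0}\le\min(P_1,P_0).$$
The assumed test gives $\int\min(P_1,P_0)\le2\delta$ for the Gaussian channel. By (6), the same integral is at most $4\delta$ for the Poisson channel. Thus every such prior admits a test of the counts whose two error probabilities sum to at most $4\delta$.

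Randomized tests on the countable set of count vectors form a compact convex set in the product topology. The sum of the errors is continuous and affine in the test, and affine in the prior. By the minimax theorem, a single test achieves $4\delta$ for all $u\in U$. □
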